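\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{exam}{Example}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\tl}[1]{\tilde{#1}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Parameterization of Linear Time-Varying Retrofit Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes all causal linear retrofit controllers, time-varying ones included, for a strictly proper, time-invariant, and possibly unstable subsystem.
A retrofit controller preserves internal stability, understood here as exponential stability, for every rational environment under which the network is stable without it.
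Sasahara, Ishizaki, and Imura showed that a rational controller has this property exactly when its Youla parameter is stable and leaves the interconnection channel unchanged.
The latter condition is no longer necessary for time-varying controllers.
We prove that the exact condition is that the change in the channel, weighted by coprime factors, has zero time-averaged $\mathcal{H}_2$ norm.
Necessity already follows from time-invariant environments whose Youla parameter has two real poles, and one pole is not enough in general.
Conversely, the condition guarantees stability for every admissible linear time-varying environment.
An explicit parameterization of all linear retrofit controllers follows.
It shows that periodic controllers must satisfy the original constraint exactly.
It also shows that, under two rank conditions, no nonzero controller made of a prefilter, a periodic sampler, a time-invariant digital law, and a zero-order hold is a retrofit controller.
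\end{abstract}

\begin{IEEEkeywords}
Distributed design, network systems, sampled-data systems, time-varying systems, Youla parameterization.
\end{IEEEkeywords}

\section{Introduction}

Large networks such as power grids are upgraded piece by piece, by operators who each know only their own equipment.
Retrofit control~\cite{I18,I19,I21} is a design framework for this situation.
An operator regards the rest of the network as an unknown environment and adds a controller that keeps the network stable whenever it was stable beforehand.

Ishizaki \emph{et al.}~\cite{I21} described such controllers by a linear constraint on the Youla parameter.
Sasahara, Ishizaki, and Imura~\cite{S19} established the description for unstable subsystems and parameterized the output-rectifying subclass; see also~\cite{S22}.
These necessary and sufficient conditions have two restrictions:
\begin{itemize}
\item The controller is rational and time-invariant.
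\item Stability is guaranteed only for environments of the same kind.
\end{itemize}
The first excludes sampled-data, switched, and scheduled controllers.
The second matters as soon as a neighboring operator uses one of them.
Time variation can enlarge gain margins~\cite{KPT} and remove decentralized fixed modes~\cite{AM}, so it might also be expected to circumvent the retrofit constraint.

The objective of this paper is to remove both restrictions within the class of causal linear systems.
As in~\cite{S19}, the subsystem is time-invariant and strictly proper, and no bound is placed on the gain of the environment.
We show that a controller with a stable Youla parameter is a retrofit controller if and only if its effect on the interconnection channel vanishes in the time average.
The controller is then safe for all admissible linear time-varying environments as well.
For rational controllers, the criterion reduces to Theorem~1 of~\cite{S19}.
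We also derive an explicit parameterization and its consequences for periodic and sampled-data control.

The difficult part is necessity.
The proof in~\cite{S19} tunes the environment at a single frequency, but a time-varying controller need not have a frequency response.
Converse stability theorems for time-varying systems~\cite{Sh,KS} use test systems that are themselves time-varying or nonlinear.
The same is true of the related descriptions of the Jacobson radical of nest algebras~\cite{Ri} and of analytic crossed products~\cite{DKM}.
Here the destabilizing environment must be time-invariant.
We find it by studying a $2\times2$ determinant as an entire function of the environment's gain.
This determinant is modeled on the Jost function in the Jost--Pais reduction~\cite{GN}, and the use of a complex parameter to bound growth rates from below goes back to Herman~\cite{He}.

Sec.~\ref{sec:pre} collects preliminaries, and Sec.~\ref{sec:review} recalls the existing result and states the questions.
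Sec.~\ref{sec:cha} proves the characterization.
Sec.~\ref{sec:par} gives the parameterization, and Sec.~\ref{sec:conc} concludes.

\section{Mathematical Preliminaries}
\label{sec:pre}

{\it Notation:}
The Euclidean and Frobenius norms are written $|\cdot|$, the $i$th unit vector $\mathbf{e}_i$, and the inner product of $L^2[0,\infty)$ $\langle\cdot,\cdot\rangle$.
The set of stable proper real rational matrices is $\RH$.
Rational matrices are assumed proper unless noted, and they act on signals with zero initial state.
The letter $J$ denotes a compact interval in $[0,\infty)$, and $|J|$ is its length.

{\it Systems and Stability:}
A \emph{system} is a causal linear operator on real signals in $L^2_{\rm loc}[0,\infty)$ that is bounded on every $L^2[0,T]$.
Let $\|f\|_\alpha$ be the $L^2$ norm of $e^{\alpha t}f(t)$, and let $\|P\|_\alpha$ be the induced norm.
We call $P$ \emph{bounded} if $\|P\|_0<\infty$, and \emph{stable} if $\|P\|_\alpha<\infty$ for some $\alpha>0$.
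A rational matrix is stable exactly when it belongs to $\RH$.
Uniformly exponentially stable state-space systems with bounded coefficients are stable.

For $\alpha<\beta$, Fubini's theorem gives
\begin{equation}\label{eq:fub}
\|f\|_\alpha^2=2(\beta-\alpha)\int_0^\infty\! e^{-2(\beta-\alpha)T}\!\int_0^T\! e^{2\beta t}|f|^2\,dt\,dT .
\end{equation}
By causality, $\|P\|_\alpha\le\|P\|_\beta$, and the same holds on every finite horizon.
Hence sums and products of stable systems are stable.
The norm $\|\cdot\|_\alpha$ of a strictly proper rational matrix tends to zero as $\alpha\to-\infty$.
A feedback loop containing such a factor is therefore a contraction on each finite horizon in a suitable norm, and its solution operator is a system.
All loops below are of this type.

{\it Negligible Systems:}
Let $S_h$ be the delay by $h\ge0$, let $(S_h^*f)(t)=f(t+h)$, and put $P^{[h]}:=S_h^*PS_h$.
Causality gives $(P_1P_2)^{[h]}=P_1^{[h]}P_2^{[h]}$.
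The system $P$ is \emph{time-invariant} if $P^{[h]}=P$ for all $h$, and \emph{periodic} if this holds for some $h>0$.
For $\varphi\ge0$, write
\[
\av_h \varphi(h):=\limsup_{T\to\infty}\sup_{|J|=T}\frac1T\int_J\varphi(h)\,dh .
\]

\begin{defin}
A system $P$ is \emph{negligible} if $\av_h|\langle f,P^{[h]}g\rangle|=0$ for all compactly supported $f,g\in L^2$.
\end{defin}

\begin{lem}\label{lem:neg}
Let $G_1,G_2$ be rational, not necessarily stable.
\begin{enumerate}
\item[(i)] If $P$ is negligible, so is $G_1PG_2$.
\item[(ii)] The converse holds if $P$ is bounded, $G_1$ has full column normal rank, and $G_2$ has full row normal rank.
\item[(iii)] A periodic negligible system is zero.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
If $f,g$ are supported in $[0,\ell]$, causality allows us to compute in $L^2[0,\ell]$.
There, $\langle f,(G_1PG_2)^{[h]}g\rangle=\langle G_1^*f,P^{[h]}G_2g\rangle$, which proves (i).

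For (ii), take $\psi=(s+1)^{-k}$ with $k$ so large that $G_1'G_1=\psi I$ and $G_2G_2'=\psi I$ for some proper $G_1',G_2'$.
By (i), $\psi P\psi$ is negligible.
On $L^2[0,\ell]$, the ranges of $\psi$ and $\psi^*$ contain $C_c^\infty(0,\ell)$ and are dense.
Since $\|P^{[h]}\|_0\le\|P\|_0$, it follows that $P$ is negligible.

For (iii), the function $h\mapsto|\langle S_hf,PS_hg\rangle|$ is continuous and periodic with zero mean, so it vanishes at $h=0$.
\end{IEEEproof}

{\it Averaged $\mathcal{H}_2$ Norm:}
For a system $Y$ with integral kernel $Y(t,\tau)$, define the seminorm
\[
\|Y\|_{\av}^2:=\limsup_{T\to\infty}\sup_{|J|=T}\frac1T\iint_{J\times J}|Y(t,\tau)|^2\,dt\,d\tau .
\]
For strictly proper $Y\in\RH$, it is the $\mathcal{H}_2$ norm.

\begin{lem}\label{lem:ker}
Let $Y=G_1QG_2$, where $Q$ is stable and $G_1,G_2\in\RH$ are strictly proper.
Then $Y$ has a kernel that vanishes for $t\le\tau$ and, for some $c,\alpha>0$, satisfies
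\begin{equation}\label{eq:ker}
\begin{aligned}
&|Y(t,\tau)|\le ce^{-\alpha(t-\tau)},\\
&|Y(t,\tau)-Y(t',\tau')|\le c\,(|t-t'|+|\tau-\tau'|)^{1/2}.
\end{aligned}
\end{equation}
Moreover, $Y$ is negligible if and only if $\|Y\|_{\av}=0$.
\end{lem}
\begin{IEEEproof}
Let $g_1,g_2$ be the impulse responses of $G_1,G_2$, extended by zero to negative times.
The kernel is $Y_{ij}(t,\tau)=\langle \phi_t,Q\psi_\tau\rangle$, where $\phi_t=g_1(t-\cdot)^{\sf T}\mathbf{e}_i$ and $\psi_\tau=g_2(\cdot-\tau)\mathbf{e}_j$.
It vanishes for $t\le\tau$ by causality.
For small $\alpha>0$, we have $\|Q\|_\alpha<\infty$, $\|\phi_t\|_{-\alpha}\le e^{-\alpha t}\|g_1\|_\alpha$, and $\|\psi_\tau\|_\alpha\le e^{\alpha\tau}\|g_2\|_\alpha$.
This gives the first bound.
The second holds because $t\mapsto\phi_t$ and $\tau\mapsto\psi_\tau$ are bounded and $\frac12$-H\"older maps into $L^2$.

For unit vectors $f,g\in L^2[0,\ell]$,
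\[
\int_J|\langle f,Y^{[h]}g\rangle|^2dh\le\ell\iint_{J'\times J'}|Y|^2,\quad J':=J+[0,\ell].
\]
Thus $\|Y\|_{\av}=0$ implies that $Y$ is negligible.
Conversely, let $Y$ be negligible and fix $a\ge0$.
Take for $f$ and $g$ the indicators of $[a,a+\delta]$ and $[0,\delta]$, divided by $\delta$, in single components.
Letting $\delta\to0$ and using~\eqref{eq:ker}, we get $\av_h|Y(h+a,h)|=0$.
For $|J|=T$,
\[
\frac1T\iint_{J\times J}|Y|^2\le c\int_0^\infty\sup_{|J''|=T}\frac1T\int_{J''}|Y(h+a,h)|\,dh\,da ,
\]
and the right-hand side tends to zero by dominated convergence.
\end{IEEEproof}

\section{Review of Existing Retrofit Control}
\label{sec:review}

\subsection{Definition of Retrofit Controllers}

The subsystem of interest is
\begin{equation}\label{eq:G}
\dot x=Ax+Lv+Bu+d,\quad w=\Gamma x,\quad y=Cx ,
\end{equation}
with $x(t)\in\mathbb{R}^n$.
Its transfer matrices are denoted by $G_{wv},G_{wu},G_{yv},G_{yu}$.
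It is connected to an environment $\ol G$ and a controller $K$, both arbitrary systems, by
\[
v=\ol G(w+\delta_w),\quad u=K(y+\delta_y).
\]
The loop is \emph{internally stable} if the map $(d,\delta_w,\delta_y)\mapsto(x,v,u)$ is stable.
An environment is \emph{admissible} if the loop with $K=0$ is internally stable.
Let $\ol{\mathcal G}_{\rm tv}$ be the set of all admissible environments, and let $\ol{\mathcal G}$ be its subset of rational ones.

\begin{defin}
A system $K$ is a \emph{retrofit controller} if the loop is internally stable for every $\ol G\in\ol{\mathcal G}$.
\end{defin}

For rational $K$, this is the definition in~\cite{S19}.
The following assumption is equivalent to $\ol{\mathcal G}\neq\emptyset$ and is in force throughout.

\begin{assum}\label{as:1}
The pair $(A,L)$ is stabilizable, and the pair $(\Gamma,A)$ is detectable.
\end{assum}

\subsection{Characterization of Time-Invariant Retrofit Controllers}

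Choose $F,H$ such that $A_F:=A+LF$ and $A_H:=A+H\Gamma$ are Hurwitz.
We use the classical observer form of the Youla parameterization~\cite[Chap.~12]{ZDG}:
\begin{equation}\label{eq:env}
\begin{aligned}
\dot{\hat x}&=A\hat x+Lv-H\bar w, & \bar w&=w+\delta_w-\Gamma\hat x,\\
v&=F\hat x+\bar v, & \bar v&=\ol Q\bar w .
\end{aligned}
\end{equation}
These equations can be solved for $\ol G$ given $\ol Q$, and for $\ol Q$ given $\ol G$.
They define a bijection between systems that preserves rationality.
Define the strictly proper stable matrices
\begin{align*}
\tl G_{wu}&:=\Gamma(sI-A_H)^{-1}B=M_{\rm l}G_{wu},\\
\tl G_{yv}&:=C(sI-A_F)^{-1}L=G_{yv}M_{\rm r},\\
\tl G_{yu}&:=C(sI-A_F)^{-1}\{I-LF(sI-A_H)^{-1}\}B .
\end{align*}
The coprime factors $M_{\rm l}=I+\Gamma(sI-A_H)^{-1}H$ and $M_{\rm r}=I+F(sI-A_F)^{-1}L$ have proper inverses.
Finally, put
\begin{equation}\label{eq:QY}
\tl Q:=(I-K\tl G_{yu})^{-1}K,\quad Y:=\tl G_{wu}\tl Q\tl G_{yv}.
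\end{equation}
The map $K\mapsto\tl Q$ is a bijection with inverse $K=(I+\tl Q\tl G_{yu})^{-1}\tl Q$.
Both directions preserve periodicity and time invariance.

\begin{prop}[{\cite[Theorem 1]{S19}}]\label{prop:old}
A rational $K$ is a retrofit controller if and only if $\tl Q\in\RH$ and $G_{wu}\tl QG_{yv}=0$.
\end{prop}

This proposition is not used in our proofs.

\subsection{Objective of this Paper}

We address three questions.
\begin{itemize}
\item[Q1:] What replaces Proposition~\ref{prop:old} when $K$ is time-varying?
\item[Q2:] How does the answer depend on the class of environments?
\item[Q3:] What structure do the resulting controllers have, and what can be gained from time variation?
\end{itemize}

\section{Characterization of Time-Varying Retrofit Controllers}
\label{sec:cha}

This section answers Q1 and Q2.
The idea is as follows.
The network reduces to a loop of $\ol Q$ and $Y$.
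If $Y$ is rarely active, the decay between its active periods absorbs any fixed gain of $\ol Q$.
Otherwise, an environment with two slow real poles can accumulate its effect.

Fix any $\bar\lambda>0$.
Let $\ol{\mathcal G}_2$ consist of the environments~\eqref{eq:env} with
\begin{equation}\label{eq:test}
\ol Q=\gamma\left(\frac1{s+\lambda_1}+\frac1{s+\lambda_2}\right)\mathbf{e}_j\mathbf{e}_i^{\sf T},
\end{equation}
where $\gamma\in\mathbb{R}$, $\lambda_1,\lambda_2\in(0,\bar\lambda)$, and $i,j$ are arbitrary.
They are time-invariant and have order at most $n+2$.
The following is the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:1}, the following are equivalent for every system $K$.
\begin{enumerate}
\item[(a)] $K$ is a retrofit controller.
\item[(b)] The loop is internally stable for every $\ol G\in\ol{\mathcal G}_2$.
\item[(c)] $\tl Q$ is stable and $\|Y\|_{\av}=0$.
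\item[(d)] $\tl Q$ is stable and $G_{wu}\tl QG_{yv}$ is negligible.
\item[(e)] The loop is internally stable for every $\ol G\in\ol{\mathcal G}_{\rm tv}$.
\end{enumerate}
If $\tl Q$ is stable and $\|Y\|_{\av}>0$, then some $\ol G\in\ol{\mathcal G}_2$ makes the closed-loop map unbounded on $L^2$.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Reduction to a Single Loop}

\begin{lem}\label{lem:red}
The following statements hold.
\begin{enumerate}
\item[(i)] $\ol G$ is admissible if and only if $\ol Q$ is stable.
\item[(ii)] For $\ol Q=0$, the loop is internally stable if and only if $\tl Q$ is stable.
\item[(iii)] If $\ol Q$ and $\tl Q$ are stable, the closed-loop map is stable (bounded) if and only if $(I-\ol QY)^{-1}$ is stable (bounded).
\end{enumerate}
\end{lem}
\begin{IEEEproof}
With $\tl x:=x-\hat x$, we have $\bar w=\Gamma\tl x+\delta_w$ and
\begin{align*}
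\dot{\tl x}&=A_H\tl x+Bu+d+H\delta_w,\\
\dot x&=A_Fx-LF\tl x+L\bar v+Bu+d .
\end{align*}
Hence $\bar w=\tl G_{wu}u+\nu_w$ and $y+\delta_y=\tl G_{yv}\bar v+\tl G_{yu}u+\nu_y$, where the map $(d,\delta_w,\delta_y)\mapsto(\nu_w,\nu_y)$ belongs to $\RH$.
This map has a right inverse in $\RH$, namely
\[
\delta_w=\nu_w,\quad d=-H\nu_w,\quad \delta_y=\nu_y+C(sI-A_F)^{-1}H\nu_w .
\]
Given the disturbances, $(x,v,u)$ and $(\bar v,u)$ determine each other through matrices in $\RH$, because $v=F(x-\tl x)+\bar v$.
The closed-loop map is therefore stable (bounded) exactly when the same is true of the map $(\nu_w,\nu_y)\mapsto(\bar v,u)$ defined by
\[
\bar v=\ol Q(\tl G_{wu}u+\nu_w),\quad u=\tl Q(\tl G_{yv}\bar v+\nu_y).
\]
Setting $\tl Q=0$ gives (i), and setting $\ol Q=0$ gives (ii).
For (iii), note that $\bar v=W(\nu_w+\tl G_{wu}\tl Q\nu_y)$ with $W:=(I-\ol QY)^{-1}\ol Q$, and that $(I-\ol QY)^{-1}=I+WY$.
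\end{IEEEproof}

In the next two subsections, $\tl Q$ is stable, so the kernel of $Y$ satisfies~\eqref{eq:ker}.

\subsection{Sufficiency}

\begin{prop}\label{prop:suf}
If $\|Y\|_{\av}=0$, then $(I-\ol QY)^{-1}$ is stable for every stable system $\ol Q$.
\end{prop}
\begin{IEEEproof}
Choose $\beta\in(0,\alpha)$ with $\kappa:=\|\ol Q\|_\beta<\infty$, and let
\[
m(t):=\int_0^te^{2\beta(t-\tau)}|Y(t,\tau)|^2d\tau .
\]
The function $m$ is bounded.
Split $\int_Jm$ into the part with $\tau\in J$ and $t-\tau\le\ell$, the part with $t-\tau>\ell$, and the part with $\tau<\min J$.
By~\eqref{eq:ker},
\[
\int_Jm\le e^{2\beta\ell}\iint_{J\times J}|Y|^2+c_1e^{-2(\alpha-\beta)\ell}|J|+c_1 ,
\]
where $c_1$ is independent of $J$ and $\ell$.
Choosing $\ell$ large and using $\|Y\|_{\av}=0$, we obtain $c_2$ such that
\begin{equation}\label{eq:m}
2\kappa^2\int_Jm\le\tfrac{\beta}{2}|J|+c_2\quad\text{for all }J .
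\end{equation}

Let $\bar v=\ol QY\bar v+f$ and $N(T):=\int_0^Te^{2\beta t}|\bar v|^2dt$.
The Cauchy--Schwarz inequality gives $e^{2\beta t}|(Y\bar v)(t)|^2\le m(t)N(t)$.
Since $\ol Q$ is causal,
\[
N(T)\le2\int_0^Te^{2\beta t}|f|^2dt+2\kappa^2\int_0^Tm(t)N(t)\,dt .
\]
Gronwall's inequality and~\eqref{eq:m} yield
\[
N(T)\le2e^{c_2}\int_0^Te^{\beta(T-t)/2}e^{2\beta t}|f(t)|^2dt .
\]
Multiply by $\beta e^{-\beta T}$ and integrate over $T\ge0$.
By~\eqref{eq:fub}, the result is $\|\bar v\|_{\beta/2}^2\le4e^{c_2}\|f\|_{\beta/2}^2$.
\end{IEEEproof}

\subsection{Necessity}

\begin{prop}\label{prop:nec}
If $(I-\ol QY)^{-1}$ is bounded for every $\ol Q$ of the form~\eqref{eq:test}, then $\|Y\|_{\av}=0$.
\end{prop}

We first convert boundedness for all gains into the vanishing of a quadratic form.
Let $Z$ be an entry of $Y$, with kernel $z$.
Put $\varphi_\lambda(a):=e^{\lambda a}$ for $a\ge0$ and $\varphi_\lambda(a):=0$ for $a<0$, and define
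\[
\mathcal B_J(\varphi,\psi):=\frac1{|J|}\int_{J^4}z(t,\tau)z(t',\tau')\varphi(t'-\tau)\psi(t-\tau') .
\]
Exchanging $(t,\tau)$ and $(t',\tau')$ shows that $\mathcal B_J$ is symmetric.

\begin{lem}\label{lem:det}
Let $\lambda_1,\lambda_2\in(0,\alpha)$, $q=(s+\lambda_1)^{-1}+(s+\lambda_2)^{-1}$, and $\varphi=\varphi_{\lambda_1}+\varphi_{\lambda_2}$.
Suppose that $(1-\gamma qZ)^{-1}$ is bounded for every real $\gamma$.
Then $\mathcal B_J(\varphi,\varphi)\to0$ along every sequence of intervals with $|J|\to\infty$.
\end{lem}
\begin{IEEEproof}
Write $J=[t_0,t_1]$, $T=|J|$, $\Lambda={\rm diag}(\lambda_1,\lambda_2)$, and $\one=[1\ 1]^{\sf T}$.
For $\gamma\in\mathbb{C}$, consider
\begin{equation}\label{eq:eta}
\dot\eta(t)=-\Lambda\eta(t)+\gamma\one\int_{t_0}^tz(t,\tau)\one^{\sf T}\eta(\tau)\,d\tau .
\end{equation}
Let $\Phi(\gamma)$ be the $2\times2$ matrix that maps $\eta(t_0)$ to $\eta(t_1)$, and put
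\[
D(\gamma):=\det\big(e^{\Lambda T}\Phi(\gamma)\big).
\]
The Picard series shows that $D$ is entire, and $D(0)=1$.

{\it Step 1: Growth.}
From~\eqref{eq:eta},
\[
|\eta(t)|\le|\eta(t_0)|+2c|\gamma|\int_{t_0}^t(t-\tau)|\eta(\tau)|\,d\tau .
\]
Thus $|\eta(t_1)|\le|\eta(t_0)|\cosh(T\sqrt{2c|\gamma|})$, and
\begin{equation}\label{eq:grow}
T^{-1}\log|D(\gamma)|\le\lambda_1+\lambda_2+2\sqrt{2c|\gamma|}.
\end{equation}
So $D$ has order at most $1/2$.
Hadamard's factorization theorem gives
\[
D(\gamma)=\prod_k(1-\mu_k\gamma),\quad\sum_k|\mu_k|^{3/4}<\infty ,
\]
where the product may be finite or empty and the $\mu_k$ depend on $J$.

{\it Step 2: A zero-free disk.}
Let $\lambda:=\max(\lambda_1,\lambda_2)$ and fix $\beta\in(\lambda,\alpha)$.
If $D(\gamma)=0$, then~\eqref{eq:eta} has a solution with $\eta(t_0)\ne0$ and $\eta(t_1)=0$.
Integrating backward,
\[
\eta(t)=-\gamma\int_t^{t_1}e^{\Lambda(\theta-t)}\one\int_{t_0}^\theta z(\theta,\tau)\one^{\sf T}\eta(\tau)\,d\tau\,d\theta .
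\]
With $N:=\max_{t\in J}e^{\beta t}|\eta(t)|>0$, this and~\eqref{eq:ker} give
\[
N\le|\gamma|MN,\quad M:=\frac{2c}{(\alpha-\beta)(\beta-\lambda)} .
\]
Hence $|\mu_k|\le M$ for all $k$ and all $J$.

{\it Step 3: Real gains.}
Fix $\gamma\in\mathbb{R}$.
Solve~\eqref{eq:eta} on $[t_0,\infty)$, and let $\xi:=\one^{\sf T}\eta$, extended by zero to $[0,t_0)$.
Then $\xi=\xi_0+\gamma qZ\xi$, where $\xi_0(t)=\one^{\sf T}e^{-\Lambda(t-t_0)}\eta(t_0)$ for $t\ge t_0$ and $\xi_0(t)=0$ before.
By hypothesis, $\|\xi\|_0$, and hence $\|Z\xi\|_0$, is at most $|\eta(t_0)|$ times a constant independent of $J$.
Variation of constants in~\eqref{eq:eta} now bounds $\Phi(\gamma)$ independently of $J$.
Along the given sequence of intervals, therefore,
\begin{equation}\label{eq:real}
\limsup T^{-1}\log|D(\gamma)|\le\lambda_1+\lambda_2\quad(\gamma\in\mathbb{R}).
\end{equation}

{\it Step 4: Averaging over the gain.}
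For $r>0$, let $d\omega_r:=r\,d\gamma/(\pi(\gamma^2+r^2))$ on $\mathbb{R}$.
Poisson's formula, applied in an open upper or lower half-plane where $1-\mu\gamma$ has no zero, gives
\[
\int\log|1-\mu\gamma|\,d\omega_r=\max_\pm\log|1\pm{\rm i}\mu r|\ge\tfrac12\log(1+r^2|\mu|^2).
\]
The inequality follows from $|1+{\rm i}\mu r|^2+|1-{\rm i}\mu r|^2=2(1+r^2|\mu|^2)$.
We may sum over $\mu=\mu_k$ under the integral, since the positive parts are bounded by a constant times $|\mu_k\gamma|^{3/4}$.
By Step 2 and the concavity of the logarithm,
\[
\frac{\log(1+r^2M^2)}{2M^2}\sum_k|\mu_k|^2\le\int\log|D(\gamma)|\,d\omega_r .
\]
The right-hand side of~\eqref{eq:grow} is $\omega_r$-integrable.
The reverse Fatou lemma and~\eqref{eq:real} then give
\[
\limsup\frac1T\sum_k|\mu_k|^2\le\frac{2M^2(\lambda_1+\lambda_2)}{\log(1+r^2M^2)} .
\]
Letting $r\to\infty$ shows that $T^{-1}\sum_k|\mu_k|^2\to0$.

{\it Step 5: The second Taylor coefficient.}
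Put
\[
E(t,\tau):=z(t,\tau)\,e^{\Lambda(t-t_0)}\one\one^{\sf T}e^{-\Lambda(\tau-t_0)},\quad E':=E(t',\tau').
\]
The Picard series is $e^{\Lambda T}\Phi=I+\gamma\Psi_1+\gamma^2\Psi_2+\cdots$, with
\[
\Psi_1=\int_{J^2}E,\quad\Psi_2=\int_{J^4\cap\{t'<\tau\}}EE' .
\]
Comparing the coefficients of $\gamma^2$ in $\log D$, we find
\[
\sum_k\mu_k^2=\tr(\Psi_1^2)-2\tr\Psi_2 .
\]
Wherever $EE'\neq0$, we have $\tau<t$ and $\tau'<t'$, so $t'<\tau$ and $t<\tau'$ cannot both hold.
By symmetry, the integral of $\tr(EE')$ over each of these two regions is $\tr\Psi_2$.
Thus $\sum_k\mu_k^2$ is the integral of $\tr(EE')$ over the remaining region $\{t'\ge\tau,\ t\ge\tau'\}$.
On that region,
\[
\tr(EE')=z(t,\tau)z(t',\tau')\varphi(t'-\tau)\varphi(t-\tau') .
\]
Hence $\mathcal B_J(\varphi,\varphi)=T^{-1}\sum_k\mu_k^2$, which tends to zero by Step 4.
\end{IEEEproof}

The form $\mathcal B_J$ is indefinite in general.
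It remains to extract a sum of squares from it, which we do by writing the kernel in midpoint and lag coordinates.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:nec}]
Suppose that $\|Y\|_{\av}>0$.
Since $|z|^2\le c|z|$ for each entry, there are an entry $Z=Y_{ij}$, a number $\varepsilon>0$, and a sequence of intervals with $T=|J|\to\infty$ such that
\begin{equation}\label{eq:contra}
\frac1T\iint_{J\times J}|z|\ge2\varepsilon .
\end{equation}
All limits below are taken along this sequence.
For $\ol Q=\gamma q\,\mathbf{e}_j\mathbf{e}_i^{\sf T}$, the $(j,j)$ entry of $(I-\ol QY)^{-1}$ is $(1-\gamma qZ)^{-1}$.
Apply Lemma~\ref{lem:det} to the pairs $(\lambda_1,\lambda_1)$, $(\lambda_2,\lambda_2)$, and $(\lambda_1,\lambda_2)$.
Polarization gives
\begin{equation}\label{eq:pol}
\mathcal B_J(\varphi_{\lambda_1},\varphi_{\lambda_2})\to0,\quad0<\lambda_1,\lambda_2<\min(\alpha,\bar\lambda).
\end{equation}

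Let $z_J$ equal $z$ on $J\times J$ and zero elsewhere in $\mathbb{R}^2$.
For $k,l\ge0$, define
\[
R_J(k,l):=\frac1T\iint z_J(t,\tau)\,z_J(\tau+k,t-l)\,dt\,d\tau .
\]
Then
\[
\mathcal B_J(\varphi_{\lambda_1},\varphi_{\lambda_2})=\int_0^\infty\!\!\int_0^\infty e^{\lambda_1k+\lambda_2l}R_J(k,l)\,dk\,dl .
\]
The integrand defining $R_J$ vanishes unless $0<t-\tau<k+l$, so
\begin{equation}\label{eq:Rb}
|R_J(k,l)|\le c^2(k+l)e^{-\alpha(k+l)} .
\end{equation}
For $k,l\le\ell$, the truncation to $J$ matters only when $\tau$ is within $2\ell$ of an endpoint.
By~\eqref{eq:ker}, the functions $R_J$ are therefore uniformly $\frac12$-H\"older on $[0,\ell]^2$, up to an error $O(1/T)$.
Passing to a subsequence, we may assume that they converge locally uniformly to a continuous function $R$.

By~\eqref{eq:Rb}, the transform $\iint e^{\lambda_1k+\lambda_2l}R\,dk\,dl$ is analytic for ${\rm Re}\,\lambda_1,{\rm Re}\,\lambda_2<\alpha$.
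By~\eqref{eq:pol} and dominated convergence, it vanishes on a real open rectangle, and hence everywhere.
Thus $R=0$.

For $\theta\in J$, put $p_\theta(a):=z_J(\theta+a/2,\theta-a/2)$, which vanishes for $a\le0$.
The substitution $(t,\tau)=(\theta+a/2,\theta-a/2)$ gives
\[
R_J(k,k)=\frac1T\int_J(p_\theta*p_\theta)(2k)\,d\theta .
\]
Write $\hat p(\sigma):=\int_0^\infty e^{-\sigma a}p(a)\,da$.
For every $\sigma\ge0$, dominated convergence yields
\begin{equation}\label{eq:sq}
\frac1T\int_J\hat p_\theta(\sigma)^2d\theta=2\int_0^\infty e^{-2\sigma k}R_J(k,k)\,dk\to0 .
\end{equation}
The numbers $\hat p_\theta(\sigma)$ are real, so the left-hand side is a mean of squares.

Let $\mathcal P$ be the closure in $L^1[0,\infty)$ of all the functions $p_\theta$, for all $J$ and $\theta$.
Each $p_\theta$ is bounded by $ce^{-\alpha a}$ and is uniformly H\"older up to a single point, beyond which it is zero.
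Hence $\mathcal P$ is compact, by the Kolmogorov--Riesz theorem.
An $L^1$ function with $\hat p(\sigma)=0$ for all $\sigma=0,1,2,\ldots$ is zero, by the Weierstrass theorem in the variable $e^{-a}$.
Compactness therefore provides $N$ and $\delta>0$ such that $\sum_{\sigma=0}^N\hat p(\sigma)^2\ge\delta$ for all $p\in\mathcal P$ with $\|p\|_{L^1}\ge\varepsilon$.
Since $\|p\|_{L^1}\le c/\alpha$ on $\mathcal P$,
\[
\|p\|_{L^1}\le\varepsilon+\frac c{\alpha\delta}\sum_{\sigma=0}^N\hat p(\sigma)^2\quad(p\in\mathcal P).
\]
Average this inequality over $p=p_\theta$, $\theta\in J$.
The left-hand side becomes $T^{-1}\iint_{J\times J}|z|$, and the right-hand side tends to $\varepsilon$ by~\eqref{eq:sq}.
This contradicts~\eqref{eq:contra}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:red}(i) gives $\ol{\mathcal G}_2\subset\ol{\mathcal G}\subset\ol{\mathcal G}_{\rm tv}$, so (e)$\Rightarrow$(a)$\Rightarrow$(b).
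Under (b), the choice $\gamma=0$ shows that $\tl Q$ is stable, by Lemma~\ref{lem:red}(ii).
Lemma~\ref{lem:red}(iii) and Proposition~\ref{prop:nec} then give (c).
The same two results prove the last assertion of the theorem.
Proposition~\ref{prop:suf} and Lemma~\ref{lem:red} give (c)$\Rightarrow$(e).
Finally, (c)$\Leftrightarrow$(d) follows from Lemmas~\ref{lem:neg}(i) and~\ref{lem:ker}, because $M_{\rm l}$ and $M_{\rm r}$ have proper inverses.
\end{IEEEproof}

\subsection{Sharpness of the Characterization}

For periodic $K$, Lemma~\ref{lem:neg}(iii) turns (d) into the exact constraint $G_{wu}\tl QG_{yv}=0$.
In particular, Theorem~\ref{thm:main} contains Proposition~\ref{prop:old}.
Two examples show that the exact constraint is not necessary in general and that two poles are needed in~\eqref{eq:test}.
Both use $A=-1$, $L=B=\Gamma=C=1$, and $F=H=0$.
For this subsystem, the only rational retrofit controller is zero.

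\begin{exam}
Let $\tl Q$ be multiplication by $g$ times the indicator of $\Omega:=\bigcup_{k\ge0}[k^2,k^2+1]$, where $g\neq0$ is arbitrary.
The fraction of $J$ occupied by $\Omega$ tends to zero uniformly as $|J|\to\infty$.
Hence $\tl Q$ is negligible, and $K$ is a retrofit controller.
Yet $Y(k^2+1,k^2)=g/e$ for every $k$, so the kernel does not even tend to zero.
\end{exam}

\begin{exam}
Let $\rho\neq0$ be smooth and $4$-periodic, with zero mean and support in $(0,1)+4\mathbb{Z}$.
Let $\chi\ne0$ be smooth with support in $(1,2)$.
Give $\tl Q$ the kernel $(1+\partial_t)(1-\partial_\tau)\{\chi(t-\tau)\rho(\tau)\}$.
Then $\tl Q$ is stable and $Y(t,\tau)=\chi(t-\tau)\rho(\tau)$.
Since $Y$ is periodic and nonzero, $K$ is not a retrofit controller.

Nevertheless, the loop is stable for every $\ol Q=\gamma_0+\gamma/(s+\lambda)$ with $\lambda>0$.
Indeed, $Y$ reads its input on $[4k,4k+1]$ and produces the resulting output on $[4k+1,4k+3]$.
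The state $\eta$ of $\ol Q$ is thus the only memory of the loop at the times $4k$.
Without external input, $\bar v(t)=e^{-\lambda(t-4k)}\eta(4k)$ on the reading interval, and so
\[
\eta(4k+4)=e^{-4\lambda}\Big(1+\gamma\int\chi(a)e^{\lambda a}da\int_0^1\rho\Big)\eta(4k),
\]
which equals $e^{-4\lambda}\eta(4k)$.
An external input adds a term bounded by a fixed multiple of its $L^2$ norm over that period.
Hence $(1-\ol QY)^{-1}$ is stable.
\end{exam}

\section{Explicit Parameterization of Time-Varying Retrofit Controllers}
\label{sec:par}

This section answers Q3.

\subsection{Parameterization of All Linear Retrofit Controllers}

By the Hermite form over $\RH$~\cite[App.~B]{Vi}, there are matrices $U,V$, invertible in $\RH$, such that
\[
\tl G_{wu}V=\begin{bmatrix}N_u&0\end{bmatrix},\quad U\tl G_{yv}=\begin{bmatrix}N_y\\0\end{bmatrix},
\]
where $N_u$ has full column normal rank and $N_y$ has full row normal rank.
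Some blocks may be empty.

\begin{theorem}\label{thm:par}
Under Assumption~\ref{as:1}, a system $K$ is a retrofit controller if and only if
\begin{equation}\label{eq:par}
K=(I+\tl Q\tl G_{yu})^{-1}\tl Q,\quad
\tl Q=V\begin{bmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix}U ,
\end{equation}
where the four blocks are stable systems and $Q_{11}$ is negligible.
The periodic retrofit controllers are exactly those with $Q_{11}=0$ and with stable $Q_{12},Q_{21},Q_{22}$ of a common period.
\end{theorem}
\begin{IEEEproof}
Every system $K$ has a unique representation~\eqref{eq:par}.
The system $\tl Q$ is stable, or has a given period, exactly when all four blocks do.
For stable blocks, Lemma~\ref{lem:neg}(i), (ii) shows that $Y=N_uQ_{11}N_y$ is negligible if and only if $Q_{11}$ is.
Now apply Lemma~\ref{lem:ker} and Theorem~\ref{thm:main}, together with Lemma~\ref{lem:neg}(iii) in the periodic case.
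\end{IEEEproof}

Apart from their sizes, the conditions on the four blocks do not involve the subsystem.
Let $\Xi$ be the lower block row of $U$.
It is a stable rectifier, in the sense that $\Xi G_{yv}=0$.

\begin{cor}\label{cor:rect}
Let $G_{wu}$ have full column normal rank.
A periodic $K$ is a retrofit controller if and only if
\[
K=\hat K\Xi,\quad\hat K=(I+\hat Q\Xi\tl G_{yu})^{-1}\hat Q
\]
for some stable periodic $\hat Q$.
\end{cor}
\begin{IEEEproof}
Take $V=I$.
The second block row in~\eqref{eq:par} is then empty, and $\tl Q=Q_{12}\Xi$.
\end{IEEEproof}

Thus, under this rank condition, the structure of a rectifier followed by an internal controller found in~\cite{I21,S19} is forced on periodic controllers too.
The rectifier is time-invariant, and no relative degree assumption is needed.

\subsection{Sampled-Data Retrofit Controllers}

Consider $K=\mathsf H_hK_{\rm d}\mathsf S_hW$.
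Here $W$ is a strictly proper rational prefilter, $\mathsf S_h$ samples at the times $kh$, $K_{\rm d}$ is a causal linear time-invariant discrete-time law, and $\mathsf H_h$ is the zero-order hold.
This $K$ is a periodic system.

\begin{cor}\label{cor:sd}
Suppose that $G_{wu}b\ne0$ and $\zeta^{\sf T}WG_{yv}\neq0$ for all nonzero constant vectors $b$ and $\zeta$.
Then, for every $h>0$, the only retrofit controller of the above form is $K=0$.
\end{cor}
\begin{IEEEproof}
Let $K$ be a retrofit controller, so that $G_{wu}\tl QG_{yv}=0$.
The impulse response of $WG_{yv}$ is analytic for $t>0$, so the second hypothesis makes its Gramian over $[0,h]$ nonsingular.
We can therefore assign the $k$th sample of $WG_{yv}v$, for each $k\geq1$, by choosing $v$ on $[(k-1)h,kh)$.
Hence, for every signal $f$, there is a $v$ with $Kf=KG_{yv}v$.
By~\eqref{eq:QY}, $u:=\tl Qf=\tl QG_{yv}v$, and so $G_{wu}u=0$.

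The signal $u=K(f+\tl G_{yu}u)$ is piecewise constant.
If $b$ were its first nonzero value, the step response of $G_{wu}b$ would vanish on $[0,h]$.
Analyticity would then give $G_{wu}b=0$, contrary to the first hypothesis.
Thus $\tl Q=0$ and $K=0$.
\end{IEEEproof}

The hypotheses hold, for instance, if $(A,L)$ is controllable, $(\Gamma,A)$ is observable, $B$ is injective, $C$ is surjective, and $W$ is a nonzero scalar filter.
This covers full state measurement, where nonzero continuous-time retrofit controllers exist as soon as $\dim v<n$.
Faster sampling does not restore the exact guarantee, although the destabilizing environment may need a large gain.

The obstruction disappears if the rectifier is placed before the sampler.
For $W=W_0\Xi$, we have $\tl QG_{yv}=0$, so any $K_{\rm d}$ that makes $\tl Q$ stable gives a retrofit controller.

\subsection{Retrofit Controller Design}

Local performance maps in retrofit design are affine in the Youla parameter~\cite{I21}.
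For the induced norms of such maps, time variation brings no benefit.
The proof combines Theorem~\ref{thm:main} with the averaging argument of Shamma and Dahleh~\cite{SD}.

\begin{cor}
For every retrofit controller with parameter $\tl Q$, there is a time-invariant retrofit controller, not necessarily rational, whose parameter $\tl Q_0$ satisfies
\[
\|P_1+P_2\tl Q_0P_3\|_0\le\|P_1+P_2\tl QP_3\|_0
\]
for all $P_1,P_2,P_3\in\RH$ of compatible sizes.
\end{cor}
\begin{IEEEproof}
The averages $Q_T:=T^{-1}\int_0^T\tl Q^{[h]}dh$ are uniformly bounded on $L^2$.
Let $\tl Q_0$ be their weak operator limit along some sequence $T\to\infty$.
Causality and the estimate $|\langle f,Q_Tg\rangle|\le\|\tl Q\|_\alpha\|f\|_{-\alpha}\|g\|_\alpha$ pass to the limit, so $\tl Q_0$ is a stable system.
It is time-invariant because $\|Q_T^{[h]}-Q_T\|_0\le2h\|\tl Q\|_0/T$.
Since $Y$ is negligible, $\tl G_{wu}\tl Q_0\tl G_{yv}=0$.
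By Theorem~\ref{thm:main}, $\tl Q_0$ defines a retrofit controller.
Finally, $P_1+P_2Q_TP_3$ is an average of the systems $(P_1+P_2\tl QP_3)^{[h]}$, and the norm is weakly lower semicontinuous.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

For a strictly proper time-invariant subsystem, we have characterized and parameterized all causal linear retrofit controllers under exponential internal stability.
The exact constraint of~\cite{S19} is replaced by the vanishing of a time-averaged $\mathcal H_2$ norm.
The same controllers are obtained whether one tests against time-invariant environments with a two-pole Youla parameter or against all admissible linear time-varying environments.
The necessity proof uses exponential decay of the kernel and arbitrarily large environment gains.
Weaker notions of stability, and quantitative margins for sampled-data controllers when the gain of the environment is bounded, are left for future work.

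\end{document}
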